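# BREAKDOWN POINT AND MAXIMUM BIAS OF THE MINIMUM-ENTROPY ESTIMATOR IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the estimator that minimises the entropy of a symmetrized kernel estimate of the residual density, in a linear model with symmetric errors. The kernel is bounded, symmetric and unimodal with a finite mean, and the bandwidth is proportional to $n^{-\beta}$, $0\le\beta<1$. A fraction $\alpha$ of the observations, at positions fixed in advance, is replaced by arbitrary values. For a location parameter the limiting breakdown point is $0.2271\ldots$, whatever the error law, the kernel and $\beta$. When the errors and the projections of the regressors have bounded densities and finite means, it is $(1-\beta)/(2-\beta)$ without an intercept, and the smaller of these two numbers with an intercept and symmetric regressors. Below this threshold the maximum bias has exact order $n^{\alpha/(1-\alpha)}$ under leverage points. Under outlying responses it is bounded if $\beta=0$ and has exact order $n^{\beta\alpha/(1-2\alpha)}$ if $\beta>0$. Bounds are given for designs with finite support.

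*Key words and phrases.* Entropy, regression, outliers, breakdown point, maximum bias.

## 1. INTRODUCTION

Let the observations follow the linear model
$$y_i=\xi_i^\top\bar\theta+\epsilon_i\,,\quad i=1,\ldots,n\,,\tag{1.1}$$
with $\bar\theta\in\mathbb R^p$ unknown. The $\xi_i$ are i.i.d. with design measure $\mu$. The errors are i.i.d., independent of the design, with an unknown law $F$ symmetric about zero. Throughout, the kernel $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, with $\int|x|K(x)dx<\infty$. We write $K_h(x)=K(x/h)/h$ and take
$$h=h_n=h_1n^{-\beta}\,,\qquad h_1>0\,,\quad 0\le\beta<1\,.$$
Put $e_i(\theta)=y_i-\xi_i^\top\theta$ and $\mathrm{ent}(g)=-\int g\log g$. A *minimum-entropy estimator* is a global minimiser over $\mathbb R^p$ of
$$J(\theta)=\mathrm{ent}\Big\{\frac1{2n}\sum_{i=1}^n\big[K_h(\cdot-e_i(\theta))+K_h(\cdot+e_i(\theta))\big]\Big\}\,.\tag{1.2}$$

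Pronzato and Thierry [12] introduced this criterion, for nonlinear models with a compact parameter set. The reflected residuals are there to make an intercept identifiable. They observed that a gross outlier hardly affects the fit, since it only creates two remote bumps whose position does not matter, and they compared the method with redescending M-estimation. We ask how many outliers it withstands, and how far they can move it.

Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. An adversary who sees the whole sample alters its last $k$ observations. With *response outliers*, he changes only their $y_i$. With *leverage outliers*, he also changes their regressors, except for the constant one if the model has an intercept.

The *maximum bias*, $B_n^{\rm res}$ or $B_n^{\rm lev}$ respectively, is the supremum of $\|\hat\theta-\bar\theta\|$ over all corruptions and all minimisers $\hat\theta$. It is infinite if some corrupted criterion has no minimiser. Clearly $B_n^{\rm res}\le B_n^{\rm lev}$, and both are nondecreasing in $\alpha$. We write w.h.p. for "on an event whose probability tends to one". The *breakdown point* is $\alpha^*$ if the maximum bias is finite w.h.p. for every $\alpha<\alpha^*$ and infinite w.h.p. for every $\alpha>\alpha^*$. This is the limiting form of the notion of Donoho and Huber [6].

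Let $H_2(x)=-x\log x-(1-x)\log(1-x)$. Two constants govern the answer. The first is the root $\alpha_s=0.2271\ldots$ in $(0,1/2)$ of
$$H_2(\alpha)=(1-\alpha)\log2\,,\tag{1.3}$$
and the second is $\alpha_\beta=(1-\beta)/(2-\beta)$. We prove the following.

- In the location model, $\alpha^*=\alpha_s$ for every $F$, $K$ and $\beta$ as above (Corollary 4.2).
- Suppose the regressors have a density and satisfy, with the errors, the boundedness and moment conditions (D) of Section 5. For both kinds of outliers, $\alpha^*=\alpha_\beta$ without an intercept, and $\alpha^*=\min(\alpha_s,\alpha_\beta)$ with an intercept and centrally symmetric regressors (Theorem 5.3).
- In the same two cases, for $\alpha<\alpha^*$, $B_n^{\rm lev}$ has exact order $n^{\alpha/(1-\alpha)}$. The bias $B_n^{\rm res}$ is bounded if $\beta=0$ and has exact order $n^{\beta\alpha/(1-2\alpha)}$ otherwise. Without an intercept we also find the constant in $B_n^{\rm lev}$ (Theorem 5.4).

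Later work on entropy criteria has mostly concerned efficiency [16] and consistency [7]. The closest robustness result we know is that of Chen et al. [3]. For a quadratic entropy and a one-parameter errors-in-variables model, they give conditions under which the solution stays in a bounded region despite large outliers. Breakdown bounds for minimum divergence estimators, see [15], concern a specified parametric family of densities. We know of no earlier breakdown point or maximum bias for (1.2).

The results differ from those for familiar estimators. For M-estimators of location with a bounded loss and a fixed scale, the breakdown point depends on the tuning and on the data [9, 17], whereas $\alpha_s$ is universal. It lies slightly below the values $0.293$ and $0.239$ of the Hodges–Lehmann and normal-scores estimators [8]. S-estimators of regression have a finite limiting maximum bias below their breakdown point [11], whereas here the bias can diverge with $n$ for every $\alpha>0$.

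Section 2 collects entropy bounds, and Section 3 describes the two configurations of outliers behind the results. Section 4 treats designs with finite support, which is the setting of [12], and Section 5 treats designs with a density. Section 6 concludes.

## 2. BOUNDS ON THE ENTROPY OF A KERNEL ESTIMATE

By equivariance we take $\bar\theta=0$. The letter $c$ denotes constants that may change from line to line and do not depend on $n$, $\theta$ or the corruption. We write $H$ for discrete entropy and $I$ for mutual information. The variables $S$, a uniform random sign, and $W$, with density $K$, are independent of each other and of everything else.

We use the following standard facts [4]. If $L$ takes at most $M$ values, then
$$\mathrm{ent}(Y)=\mathrm{ent}(Y|L)+I(L;Y)\,,\qquad0\le I(L;Y)\le H(L)\,.\tag{2.1}$$
If some function of $Y$ equals $L$ except with probability at most $\delta\le1/2$, Fano's inequality gives
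$$H(L|Y)\le H_2(\delta)+\delta\log(M-1)\,.\tag{2.2}$$
Also, $-\log\sup g\le\mathrm{ent}(g)\le\log(2e\int|x|g)$, and $H(N)\le\log(1+E|N|)+c$ for an integer-valued $N$.

**Lemma 2.1.** *(i) For $L$ ranging in a given finite set, $I(L;Y)$ is a uniformly continuous function of the law of $(L,Y)$ in total variation.*

*(ii) On the set of densities with $\sup g\le c/r$ and $\int|x|g\le cr$, entropy is uniformly continuous in total variation, with a modulus that does not depend on $r>0$.*

*Proof.* (i) Couple two pairs at distance $\delta$ so that they coincide off an event of probability $\delta$. Conditioning on the indicator of this event shows that $|H(L|Y)-H(L'|Y')|\le H_2(\delta)+\delta\log M$. The same bound holds for $|H(L)-H(L')|$.

(ii) Rescale so that $r=1$. Write $g=(1-\delta)g_0+\delta q$ and $g'=(1-\delta)g_0+\delta q'$, where $g_0,q,q'$ are densities and $\delta$ is the distance between $g$ and $g'$. The suprema and first absolute moments of $q$ and $q'$ are at most $c/\delta$, so their entropies are $O(1+\log(1/\delta))$. By (2.1), $|\mathrm{ent}(g)-\mathrm{ent}(g')|\le H_2(\delta)+\delta|\mathrm{ent}(q)-\mathrm{ent}(q')|$. □

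For $X$ taking finitely many values, define
$$\mathcal E(X)=\mathrm{ent}(X+hW)-\mathrm{ent}(K_h)=I(X;X+hW)\,.$$
This quantity lies in $[0,H(X)]$ and is unchanged when $X$ is translated or replaced by $-X$. Let $\pi(X)$ be the largest probability that $X$ gives to a half-open interval of length $h$.

**Lemma 2.2.** *The density of $X+hW$ is at most $c\,\pi(X)/h$. For any finitely valued $X$ and $X'$, independent or not,*
$$\mathcal E(X)\ge-\log\pi(X)-c\,,\qquad\mathcal E(X+X')\le\mathcal E(X)+\log(1+E|X'|/h)+c\,.\tag{2.3}$$

*Proof.* Take $h=1$ by scaling. The density is at most $\pi(X)\sum_j\sup_{[j,j+1]}K\le\pi(X)(2K(0)+1)$, which also gives the first inequality.

For the second we compare with the entropy of the integer part, as in [13]. Let $N=\lfloor X\rfloor$. By (2.1),
$$\mathrm{ent}(X+W)\le H(N)+\mathrm{ent}(X-N+W)\le H(N)+c\,.$$
Conversely, $\mathrm{ent}(X+W|N)\ge\mathrm{ent}(K)$ and $H(N|X+W)\le H(N-\lfloor X+W\rfloor)\le c$. Hence $|\mathcal E(X)-H(\lfloor X\rfloor)|\le c$. Finally, $\lfloor X+X'\rfloor-\lfloor X\rfloor$ is an integer with mean absolute value at most $1+E|X'|$. □

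Given the data, draw $\iota$ uniformly from $\{1,\ldots,n\}$. Let $T=1$ if $\iota>n-k$ and $T=0$ otherwise, and put $\alpha_n=k/n$. Then
$$J(\theta)=\mathrm{ent}(Y_\theta)\,,\qquad Y_\theta=S[e_\iota(\theta)+hW]\,.$$
Since $J(\theta)=\mathrm{ent}(K_h)+I(S,\iota;Y_\theta)$, Lemma 2.1(i) shows that $J$ is continuous.

Let $G_\theta$ and $O_\theta$ have the laws of $e_\iota(\theta)$ given $T=0$ and $T=1$. They are the clean and the outlying residuals. Apply (2.1) with $L=(S,T)$, and use $|\alpha_n-\alpha|\le1/n$ and $\mathcal E\le\log n$. This gives
$$\big|J(\theta)-\mathrm{ent}(K_h)-(1-\alpha)\mathcal E(G_\theta)-\alpha\,\mathcal E(O_\theta)\big|\le2\,.\tag{2.4}$$

The next bound is classical, see [5].

**Lemma 2.3.** *Let $\hat g$ be the kernel estimate built from $N$ independent copies of a real variable $X$, and let $\bar g=E\hat g$. For $A,\eta>0$, with probability at least $1-\exp(-N\eta^2/2)$,*
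$$\|\hat g-\bar g\|_1\le\sqrt{2AK(0)/(Nh)}+2P(|X+hW|>A)+\eta\,.$$

*Proof.* We have $\mathrm{Var}\,\hat g(x)\le K(0)\bar g(x)/(Nh)$. The Cauchy–Schwarz inequality on $[-A,A]$ then bounds $E\|\hat g-\bar g\|_1$ by the first two terms. Changing one observation changes the norm by at most $2/N$, so the bounded differences inequality applies. □

## 3. EXAMPLES

The calculations in this section are only illustrations. Proofs follow in Sections 4 and 5.

**3.1. Example 1.** In the location model, add a large constant $2M$ to the last $k$ observations. At $\theta=0$ the symmetrized residuals form three groups, around $0$ and $\pm2M$, with masses $1-\alpha$, $\alpha/2$, $\alpha/2$. At $\theta=M$ the outliers fall on the mirror image of the clean data, and two groups of mass $1/2$ remain.

All these groups have about the same shape, so the comparison is between $H_2(\alpha)+\alpha\log2$ and $\log2$. For $\alpha=1/4$ these are $0.736$ and $0.693$. The criterion prefers the midpoint, although no observation lies near it.

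**3.2. Example 2.** Fit a line through the origin, with a continuous regressor. Place the outliers exactly on a line of large slope $R$, a usual device in robust regression [14].

Moving $\theta$ from $0$ to $R$ spreads the clean residuals over a range of order $R$, at a cost of about $(1-\alpha)\log R$. It also collapses the outlying residuals, which saves about $\alpha\log(R/h)$. The two terms balance at $R=h^{-\alpha/(1-2\alpha)}$. Leverage points raise the saving to $\alpha\log n$, and the balance is then at $R=n^{\alpha/(1-\alpha)}$.

The cost cannot exceed about $(1-\alpha)\log(nh)$, because there are only $n$ residuals to separate. This is the origin of $\alpha_\beta$. For the exponent $\beta=1/7$ used in [12], $\alpha_\beta=6/13$, and $\alpha=0.2$ gives biases of order $n^{1/21}$ and $n^{1/4}$.

## 4. DESIGNS WITH FINITE SUPPORT

In this section $F$ is any symmetric law, and $\mu$ has $m$ support points that span $\mathbb R^p$. In the statement below, $\xi\sim\mu$, $S$ and $T\sim\mathrm{Bernoulli}(\alpha)$ are independent, and
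$$H_*=\min_{u\ne0}H(S\xi^\top u)>0\,.$$

**Theorem 4.1.** *(i) If $\alpha<1/2$ and*
$$H_2(\alpha)+\alpha\log[2m(2m-1)]<H_*\,,\tag{4.1}$$
*then $B_n^{\rm res}\le c$ w.h.p.*

*(ii) Suppose there are $u\in\mathbb R^p$ and a real function $v$ on the support of $\mu$ such that*
$$Z_0=STv(\xi)\,,\qquad Z_1=S[Tv(\xi)-\xi^\top u]$$
*satisfy $H(Z_1)<H(Z_0)$. Then $B_n^{\rm res}=\infty$ w.h.p.*

*Proof.* Let $L=(S,\xi_\iota)$, which takes $2m$ values. Changing $\theta$ translates each conditional law of $Y_\theta$ given $L$. By (2.1),
$$J(\theta)-J(\theta')=I(L;Y_\theta)-I(L;Y_{\theta'})\,.\tag{4.2}$$

Let $U=\epsilon_\iota+hW$, where $\epsilon_\iota$ is the original error. Call *reference law* the law under which $S,\xi_\iota,T,U$ are independent, with $\xi_\iota\sim\mu$, $T\sim\mathrm{Bernoulli}(\alpha)$ and $U\sim F*K_h$. Under this law $SU$ is independent of $(L,T)$, by symmetry.

Apply Lemma 2.3, conditionally on the design, in each of the $2m$ cells defined by $(\xi_\iota,T)$. We have $nh\to\infty$ and the laws $F*K_{h_n}$ are tight. Hence the law of $(S,\xi_\iota,T,U)$ given the data is at total variation distance $o_P(1)$ from the reference law. No $o_P(1)$ term below depends on the corruption.

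(i) On $T=0$ we have $Y_0=SU$. Lemma 2.1(i) therefore gives
$$I(L;Y_0)\le I(L;T)+I(L;Y_0|T)\le\alpha\log(2m)+o_P(1)\,.\tag{4.3}$$
By (4.1) we can choose $\alpha'\in(\alpha,1/2)$ with
$$H_2(\alpha')+\alpha'\log(2m-1)+\alpha\log(2m)<H_*\,.$$

Fix a unit vector $u_0$. Let $C=S\xi_\iota^\top u_0$, and let $4d$ be the smallest gap between its possible values. Consider $\theta=\rho u$, where $u$ is a unit vector with $|\xi^\top(u-u_0)|<d$ on the support of $\mu$. If $T=0$ and $|U|\le\rho d$, the possible value of $C$ nearest to $-Y_\theta/\rho$ is $C$ itself. By tightness there is $\rho_0$ such that, w.h.p., this rule errs with probability at most $\alpha'$ for all such $u$ and all $\rho\ge\rho_0$. By (2.2),
$$I(L;Y_\theta)\ge I(C;Y_\theta)\ge H_*-H_2(\alpha')-\alpha'\log(2m-1)-o_P(1)\,.$$
With (4.2) and (4.3), this gives $J(\theta)>J(0)$ w.h.p., for all these $\theta$ and all corruptions. Finitely many such neighbourhoods cover the unit sphere. Thus $J>J(0)$ outside a fixed ball, and (i) follows from the continuity of $J$.

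(ii) Add $Mv(\xi_i)$ to each of the last $k$ responses, so that
$$Y_\theta=SU+S[MTv(\xi_\iota)-\xi_\iota^\top\theta]\,.$$
By Lemma 2.1(i), we may compute $I(L;Y_\theta)$ under the reference law, with an error $o_P(1)$ that is uniform in $M$ and $\theta$.

Under that law $Y_{Mu}=SU+MZ_1$, so $I(L;Y_{Mu})\le I(L;Z_1)$ by data processing. For fixed $n$ and $R$, as $M\to\infty$, $Y_\theta/M\to Z_0$ in probability, uniformly in $\|\theta\|\le R$. Rounding to the nearest value of $Z_0$ gives
$$\liminf_{M\to\infty}\ \inf_{\|\theta\|\le R}I(L;Y_\theta)\ge I(L;Z_0)\,.$$
Since $H(Z_0|L)=H(Z_1|L)$, we have $I(L;Z_0)-I(L;Z_1)=H(Z_0)-H(Z_1)>0$. So w.h.p., for every $R$, a large enough $M$ leaves no minimiser in the ball of radius $R$. □

**Corollary 4.2.** *Consider response outliers.*

*(a) In the location model ($p=1$, $\xi\equiv1$) the breakdown point is $\alpha_s$, and $B_n^{\rm res}\le c$ w.h.p. for $\alpha<\alpha_s$. For every finite design with an intercept, $B_n^{\rm res}=\infty$ w.h.p. when $\alpha>\alpha_s$.*

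*(b) Let $p=1$, with $m$ equally weighted points whose absolute values are distinct and nonzero. Then, w.h.p., $B_n^{\rm res}\le c$ if $\alpha<\frac12-\frac{\log2}{2\log(2m)}$, and $B_n^{\rm res}=\infty$ if $\alpha>\frac12$.*

*(c) Suppose a support point of weight $w$ lies outside the span of the others, and $\lambda=\log(1/w)>e^2$. Then $B_n^{\rm res}=\infty$ w.h.p. for $\alpha\ge(\log\lambda)/\lambda$.*

*Proof.* (a) For $m=1$ we have $H_*=\log2$, and (4.1) reads $\alpha<\alpha_s$. With an intercept, take $\xi^\top u\equiv1$ and $v\equiv2$. Then $H(Z_1)=\log2$ and $H(Z_0)=H_2(\alpha)+\alpha\log2$, which is larger for $\alpha_s<\alpha<1$.

(b) Here $H_*=\log(2m)$, and the first claim follows from (4.1). For the second, take $u=1$ and $v(\xi)=\xi$. Then $H(Z_0)-H(Z_1)=(2\alpha-1)\log(2m)$.

(c) Take $(\xi^\top u,v)=(1,2)$ at the distinguished point and $(0,1)$ elsewhere. With $q=\alpha+w(1-\alpha)$,
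$$H(Z_0)=H_2(\alpha)+\alpha\log2+\alpha H_2(w)\,,\qquad H(Z_1)=H_2(q)+q\log2\,.$$
The concavity of $H_2$ and the bound $H_2(w)\ge w\lambda$ give
$$H(Z_0)-H(Z_1)\ge w\{\alpha\lambda-(1-\alpha)\log[2(1-\alpha)/\alpha]\}\ge w\{\alpha\lambda-\log(2/\alpha)\}\,.$$
This is positive in the stated range. □

*Remark 4.3.* By (4.1), every finite design resists some positive fraction of outlying responses. By (c), no single fraction works for all designs. In a balanced one-way layout with $m$ groups, and $m$ large, a fraction $\log\log m/\log m$ causes breakdown, although the group medians resist any fraction below $1/2$. The outliers of the other groups form a cluster into which one whole group can be moved at little cost.

*Remark 4.4.* In the location model, $J(\theta)$ equals a constant plus $I(S;Y_\theta)$. This is the Jensen–Shannon divergence [10] between the kernel estimate of the data and its reflection about $\theta$. The estimator is thus a relative of Beran's [1], which uses the Hellinger distance.

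## 5. ASYMPTOTIC BEHAVIOUR OF THE BIAS FOR DESIGNS WITH A DENSITY

Now $\xi=z$ (no intercept) or $\xi=(1,z^\top)^\top$, with $z$ a random vector of dimension at least one. We assume:

**(D)** The vector $z$ has a density and $E\|z\|<\infty$. The densities of $z^\top u$, $\|u\|=1$, have a common bound. The law $F$ has a bounded density $f$ and a finite mean.

Write $\theta=(t_0,t)$, where $t$ is the slope and $t_0$ the intercept, with $t_0=0$ if there is none. Put $r=1+\|t\|$. Note that
$$\alpha<\alpha_\beta\iff\frac\alpha{1-\alpha}<1-\beta\iff\beta(1-\alpha)<1-2\alpha\,.\tag{5.1}$$

### 5.1. Uniform behaviour of the residuals

**Lemma 5.1.** *Consider either the first $n-k$ or the last $k$ observations, before corruption. Under (D), the following hold.*

*(a) W.h.p., the averages of $|\epsilon_i|$ and $\|z_i\|$ are at most $c$.*

*(b) W.h.p., for all $t$, every interval of length $h$ contains at most a fraction $c(h/r+\log n/n)$ of the values $\epsilon_i-z_i^\top t$. For $t\neq0$, it contains at most a fraction $c(h/\|t\|+\log n/n)$ of the values $z_i^\top t$.*

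*(c) Let $g_t$ be the unsymmetrized kernel estimate built from the $\epsilon_i-z_i^\top t$, and $\bar g_t=Eg_t$. For $0<\gamma<1-\beta$, $\sup_{\|t\|\le n^\gamma}\|g_t-\bar g_t\|_1\to0$ in probability.*

*Proof.* Part (a) is the law of large numbers.

For (b), the events concerned are slabs in the space of $(\epsilon,z)$, and slabs form a Vapnik–Chervonenkis class. For such a class and a sample of size $N$, the relative deviation inequality [2, Theorem 5.1] gives $P_N(A)\le2P(A)+c\log N/N$ for all its sets $A$, with probability at least $1-1/N$. By (D), the two probabilities $P(A)$ are at most $ch/r$ and $ch/\|t\|$.

For (c), use Lemma 2.3 with $A=rn^\nu$, where $0<\nu<1-\beta-\gamma$. Its first two terms tend to zero uniformly in $\|t\|\le n^\gamma$. A union bound gives the result on a net of mesh $h/n$, which has polynomially many points. Since $\|K_h(\cdot-x)-K_h\|_1\le2K(0)|x|/h$, part (a) gives $\|g_t-g_{t'}\|_1\le c\|t-t'\|/h$. The same bound holds for $\bar g_t$, so the result extends from the net to the ball. □

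By (a), (b) and Lemma 2.2, w.h.p. and for all $\theta$,
$$\log\min(r/h,\,n/\log n)-c\le\mathcal E(G_\theta)\le\log\min(r/h,\,n)+c\,.\tag{5.2}$$

**Lemma 5.2.** *Assume (D) and $\alpha<\alpha_\beta$. W.h.p., for every corruption, $J(\theta)\le J(0)$ implies $r\le cn^{\alpha/(1-\alpha)}$. For response outliers it also implies $r\le ch^{-\alpha/(1-2\alpha)}$.*

*Proof.* By (2.4) and (5.2), $J(\theta)\le J(0)$ implies
$$(1-\alpha)\log\min(r,\,nh/\log n)\le\alpha[\mathcal E(O_0)-\mathcal E(O_\theta)]+c\,.\tag{5.3}$$
The right side is at most $\alpha\log n+c$. Since $(1-\alpha)(1-\beta)>\alpha$, the minimum on the left must equal $r$ for large $n$. This proves the first bound.

For response outliers, $O_0=O_\theta+t_0+z_\iota^\top t$ with the original $z_\iota$. By (2.3) and Lemma 5.1(a), $\mathcal E(O_0)-\mathcal E(O_\theta)\le\log(r/h)+c$. Then (5.3) gives $(1-2\alpha)\log r\le\alpha\log(1/h)+c$. □

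### 5.2. Breakdown point and order of the bias

We write $B_n\asymp b_n$ when $B_n/b_n$ lies between two positive constants w.h.p.

**Theorem 5.3.** *Assume (D). If there is no intercept, put $\alpha^*=\alpha_\beta$. If there is one, assume also that $z$ is centrally symmetric about some point, and put $\alpha^*=\min(\alpha_s,\alpha_\beta)$.*

*(i) If $\alpha>\alpha^*$, then $B_n^{\rm res}=B_n^{\rm lev}=\infty$ w.h.p.*

*(ii) If $\alpha<\alpha^*$, then $B_n^{\rm lev}\asymp n^{\alpha/(1-\alpha)}$. Moreover, $B_n^{\rm res}\asymp n^{\beta\alpha/(1-2\alpha)}$ when $\beta>0$, and $B_n^{\rm res}\le c$ w.h.p. when $\beta=0$.*

*Proof.* With an intercept, a fixed linear change of parameters lets us assume that $z$ is symmetric about $0$. Each $\bar g_t$ is then symmetric. We work on the events of Lemmas 5.1 and 5.2, where these apply.

*Step 1: lower bounds on the slope.* Take a unit vector $u$ and $R\ge1$, and put $\theta^*=(0,Ru)$. Replace the last $k$ responses by $y_i=Rz_i^\top u$, so that $\mathcal E(O_{\theta^*})=0$.

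Let $\theta$ have $\|t\|\le R/2$ and any intercept. Then $O_\theta$ is a translate of $z_\iota^\top(Ru-t)$, and $\|Ru-t\|\ge R/2$. Lemma 5.1(b), with (2.3), (2.4) and (5.2), gives for large $n$
$$J(\theta)-J(\theta^*)\ge\alpha\log\min(R/h,\,n/\log n)-(1-\alpha)\log\min(R,\,nh)-c\,,\tag{5.4}$$
where $c$ does not depend on $R$. Whenever the right side is positive, $B_n^{\rm res}\ge R/2$.

If $\alpha>\alpha_\beta$, then for every $R\ge nh$ the right side equals
$$[\alpha-(1-\alpha)(1-\beta)]\log n-\alpha\log\log n-c\,.$$
This is positive for large $n$, so $B_n^{\rm res}=\infty$.

If $\alpha<\alpha_\beta$ and $\beta>0$, take $R=\kappa h^{-\alpha/(1-2\alpha)}$. By (5.1), $R/h\le n/\log n$ for large $n$. The right side of (5.4) is then at least $-(1-2\alpha)\log\kappa-c$, which is positive for a small constant $\kappa$.

For leverage outliers, take
$$z_i=iMu\,,\qquad y_i=iMR\,,\qquad i>n-k\,,\tag{5.5}$$
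with $MR\ge2h$. Again $\mathcal E(O_{\theta^*})=0$. For $\|t\|\le R/2$ the outlying residuals are at least $h$ apart, so
$$J(\theta)-J(\theta^*)\ge\alpha\log k-(1-\alpha)\log R-c\,.$$
This is positive for $R=\kappa n^{\alpha/(1-\alpha)}$ with $\kappa$ small.

These are the lower bounds in (ii). Without an intercept, Lemma 5.2 and the continuity of $J$ complete the proof. In the remaining steps there is an intercept and $\alpha<\alpha_\beta$. Fix $\gamma$ with $\alpha/(1-\alpha)<\gamma<1-\beta$. By Lemma 5.2, only slopes with $\|t\|\le n^\gamma$ need be considered. For a given slope, $\mathrm{ent}(Y_\theta|S)$ does not depend on $t_0$, so intercepts are compared through $I(S;Y_\theta)$ alone.

*Step 2: the intercept when $\alpha<\alpha_s$.* Given $T=0$, $Y_{(0,t)}$ is the product of $S$ and an independent variable with density $g_t$. If $g_t$ were replaced by the symmetric $\bar g_t$, this product would be independent of $S$. Since $S$ is independent of $T$, Lemmas 5.1(c) and 2.1(i) give
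$$I(S;Y_{(0,t)})\le I(S;Y_{(0,t)}|T)\le\alpha\log2+o_P(1)\,,$$
uniformly in $\|t\|\le n^\gamma$ and in the corruption.

Now let $|t_0|>Ar$. By Markov's inequality and Lemma 5.1(a), $-\mathrm{sign}(t_0Y_\theta)$ equals $S$ except with probability at most $\alpha+c/A$. For large $A$, (2.2) gives
$$I(S;Y_\theta)\ge\log2-H_2(\alpha+c/A)\,.$$
As $\alpha<\alpha_s$, we can fix $A$ so that the right side exceeds $\alpha\log2$. W.h.p., therefore, $J(t_0,t)>J(0,t)$ whenever $\|t\|\le n^\gamma$ and $|t_0|>Ar$.

Consider the compact set defined by $|t_0|\le Ar$ and the slope bound of Lemma 5.2. Every point outside it has a larger criterion than some point inside it. This proves that minimisers exist and gives the upper bounds in (ii).

*Step 3: the intercept when $\alpha_s<\alpha<\alpha_\beta$.* Add $2M$ to the last $k$ responses. Then
$$Y_{(M,t)}=SU_t+MS(2T-1)\,,\qquad U_t=\epsilon_\iota-z_\iota^\top t+hW\,.$$
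Apply Lemma 5.1(c) to both groups of observations. Up to $o_P(1)$ in total variation, uniformly in $\|t\|\le n^\gamma$, the variable $SU_t$ is independent of $(S,T)$. Lemma 2.1(i) and data processing give, uniformly in $M$ as well,
$$I(S;Y_{(M,t)})\le I(S;S(2T-1))+o_P(1)=\log2-H_2(\alpha)+o_P(1)\,.$$

On the other hand, fix $n$ and $R$ and let $M\to\infty$. Then $Y_\theta/M\to2ST$ in probability, uniformly in $\|\theta\|\le R$, so
$$\liminf_{M\to\infty}\ \inf_{\|\theta\|\le R}I(S;Y_\theta)\ge I(S;ST)=\alpha_n\log2\,.$$
Since $\alpha>\alpha_s$, we have $\log2-H_2(\alpha)<\alpha\log2$. So w.h.p., for every $R$ and all large $M$, each $\theta$ with $\|\theta\|\le R$ and $\|t\|\le n^\gamma$ satisfies $J(\theta)>J(M,t)$. No minimiser lies in the ball, and $B_n^{\rm res}=\infty$.

Monotonicity in $\alpha$ gives the remaining cases of (i). □

### 5.3. The exact constant under leverage outliers

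Let $E_\mu=\inf_{\|u\|=1}\mathrm{ent}(Sz^\top u)$, which is finite under (D).

**Theorem 5.4.** *Assume (D), no intercept, and $\alpha<\alpha_\beta$. Then $B_n^{\rm lev}/b_n\to1$ in probability, where*
$$b_n=(2\alpha n)^{\alpha/(1-\alpha)}\exp\{\mathrm{ent}(f*K_h)-E_\mu\}\,.$$

*Proof.* Fix $\gamma$ with $\alpha/(1-\alpha)<\gamma<1-\beta$. Let $g_t^s$ be the symmetrized kernel estimate from the clean residuals, and $\bar g_t^s$ its mean.

For $\|t\|\le n^\gamma$, Lemmas 2.2 and 5.1 show that w.h.p. both densities are at most $c/r$ and have first absolute moments at most $cr$. By Lemmas 5.1(c) and 2.1(ii), their entropies differ by $o_P(1)$, uniformly in $t$.

Now $\bar g_t^s$ is the density of $V+Sz^\top t$, where $V$ is independent of $(S,z)$ and has density $f*K_h$. Adding an independent variable cannot decrease entropy. Thus, uniformly in $\|t\|\le n^\gamma$,
$$\mathrm{ent}(g_t^s)\ge\mathrm{ent}(f*K_h)-o_P(1)\,,\qquad\mathrm{ent}(g_0^s)=\mathrm{ent}(f*K_h)+o_P(1)\,.\tag{5.6}$$

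Write $t=\|t\|u$. Translation of the density of $z$ is continuous in $L^1$, and $E|V|\le c$. So, as $\|t\|\to\infty$, the distance in total variation between $Sz^\top u+V/\|t\|$ and $Sz^\top u$ tends to zero, uniformly in $u$ and $n$. By Lemma 2.1(ii), uniformly in $\log n\le\|t\|\le n^\gamma$,
$$\mathrm{ent}(g_t^s)=\log\|t\|+\mathrm{ent}(Sz^\top u)+o_P(1)\,.\tag{5.7}$$

Put $a_n=H_2(\alpha_n)+\alpha_n\,\mathrm{ent}(K_h)$. Replacing $\alpha_n$ by $\alpha$ in front of a term of order $\log n$ changes it by $o(1)$.

*Upper bound.* By Lemma 5.2, a minimiser $t$ has $\|t\|\le n^\gamma$. We may suppose $\|t\|\ge\log n$, since $b_n$ grows polynomially.

The density of $Y_t$ is an average of $2k$ densities of the form $(1-\alpha_n)g_t^s+\alpha_nK_h(\cdot-x)$. In each of these mixtures, the test $|Y-x|\le\sqrt{rh}$ identifies the component with error probability at most $c\sqrt{h/r}\to0$. The concavity of entropy, with (2.1) and (2.2), gives for every corruption
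$$J(t)\ge a_n+(1-\alpha_n)\,\mathrm{ent}(g_t^s)-o(1)\,.$$
By (2.1) again,
$$J(0)\le a_n+(1-\alpha_n)\,\mathrm{ent}(g_0^s)+\alpha_n\log(2k)\,.$$
With (5.6) and (5.7), the inequality $J(t)\le J(0)$ yields $\log\|t\|\le\log b_n+o_P(1)$.

*Lower bound.* Fix $\kappa\in(0,1)$ and a unit vector $u$ with $\mathrm{ent}(Sz^\top u)<E_\mu-\log\kappa$. Use the outliers (5.5) with $R=\kappa b_n$. Their residuals vanish at $t=Ru$, so (2.1) and (5.7) give, for every $M$,
$$J(Ru)\le a_n+(1-\alpha)[\log R+\mathrm{ent}(Sz^\top u)]+o_P(1)\,.$$

For $\|t\|\le\kappa R$, the $2k$ signed outlying residuals are at distance at least $M(1-\kappa)R$ from each other and from the origin. The clean residuals do not depend on $M$. Let $M\to\infty$ with $n$ fixed. By (2.1) and (2.2), uniformly on this ball,
$$J(t)\to a_n+\alpha_n\log(2k)+(1-\alpha_n)\,\mathrm{ent}(g_t^s)\,.$$
By (5.6) and the definition of $b_n$, this limit is at least $a_n+(1-\alpha)(\log b_n+E_\mu)-o_P(1)$. By the choice of $u$, it exceeds $J(Ru)$ by a fixed positive amount w.h.p. Hence $B_n^{\rm lev}\ge\kappa^2b_n$ w.h.p., and $\kappa$ was arbitrary. □

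*Remark 5.5.* Take the standard Gaussian kernel, errors $\mathcal N(0,\sigma^2)$ and regressors $\mathcal N(0,\Sigma)$. Then
$$b_n=\sqrt{(\sigma^2+h^2)/\lambda_{\min}(\Sigma)}\;(2\alpha n)^{\alpha/(1-\alpha)}\,.$$

*Remark 5.6.* The loss caused by an intercept comes from the symmetrization, and it can be avoided. Lemma 5.2 and Step 1 use the criterion only through (2.4), which also holds without symmetrization. Estimate the slope with the unsymmetrized criterion, and the intercept by a median of the $y_i-z_i^\top\hat t$. For $\alpha<1/2$ this median is at most $c(1+\|\hat t\|)$ in absolute value, by Markov's inequality and Lemma 5.1(a). Under (D) the resulting estimator has breakdown point $\alpha_\beta$, with no symmetry condition on $z$.

## 6. CONCLUSIONS AND FURTHER DEVELOPMENTS

Two separate mechanisms limit the robustness of the minimum-entropy estimator. The reflection of the residuals lets outliers imitate the mirror image of the clean data, which caps the breakdown point at $0.2271\ldots$ in the models with an intercept studied here. The logarithm rewards an exact fit to the outliers without bound. Under (D), this makes the maximum bias diverge for every $\alpha>0$, as soon as leverage points are allowed or the bandwidth decreases like a power of $n$. In the setting of Theorem 5.3, only a fixed bandwidth and outlying responses leave it bounded.

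Several cases remain open. For finite designs other than the location model we have bounds, and we do not claim that (4.1) is sharp. We have not determined the breakdown point with an intercept and asymmetric regressors, nor the behaviour at $\alpha=\alpha^*$. Nonlinear models, cross-validated bandwidths, and an adversary who also chooses which observations to alter are not covered.
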